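# Convolutional Layers Reduce to Depthwise Cores: A Singular Value Decomposition with Optimal Filter Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Senderovich et al. (2022) showed that a convolutional layer in the tensor-train format has the same nonzero singular values as a dense core placed between two orthogonal $1\times1$ frames. This helps only when the kernel has low tensor-train ranks. We remove the rank assumption and shrink the core to a depthwise convolution, whose singular values are the moduli of scalar Fourier transforms. In spatial dimension $d\le2$, every real periodic layer with filter size $k$ is within relative error $\varepsilon$, in operator norm, of a depthwise core between two orthogonal convolutional frames. All three factors are generated by filters of size $O((k/\varepsilon)^d)$, independently of the number of channels and of the image size. We prove that this size is optimal in both $k$ and $\varepsilon$. For $d\ge3$ depthwise cores fail at every filter size, whereas cores with channel half-bandwidth $\lceil d/2\rceil$ suffice.

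## 1 Introduction

Many guarantees for neural networks, from generalization bounds to robustness certificates, are stated in terms of the singular values of linear layers. For a fully connected layer these are easy to expose. Writing the weight as $UDV^\top$, with $U,V$ orthogonal and $D$ diagonal, turns them into parameters and excludes no matrix.

Convolutional layers are harder. Their singular values are usually obtained from one dense SVD per frequency, at cost $O(n^2c^3)$ for $c$ channels and $n\times n$ images (Sedghi et al., 2019). Senderovich et al. (2022, Theorem 1) reduced the problem to a smaller layer. If a kernel has tensor-train (TT) ranks $r_1,r_2$ and orthogonal outer factors, called frames, then its nonzero singular values are those of its core with $r_1\times r_2$ channels. However, a generic kernel has full TT ranks, and the core still requires dense SVDs.

In this paper we ask how far the reduction can go if the frames are themselves convolutions. For one fixed $n$, separate SVDs at all frequencies give a diagonal core, but the resulting filters are in general as large as the image. We seek filters whose size depends on neither $n$ nor $c$. Our contributions are the following.

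1. For $d\le2$ we reduce every real layer to a depthwise core, up to error $\varepsilon$, with filter size $O((k/\varepsilon)^d)$. Keeping $r$ channels of the core gives, up to $\varepsilon$, the best approximation among all factorizations through $r$ channels (Theorem 1).
2. We prove a matching lower bound, and we show that no such result holds for $d\ge3$ (Theorem 2).
3. In every dimension we obtain a reduction with exactly orthogonal, finitely supported frames. The core is depthwise for $d\le2$ and banded for $d\ge3$ (Theorem 3).

Sec. 2 reviews earlier work. Sec. 3 states the reduction and its optimality, Sec. 4 gives consequences and variants, and Sec. 5 concludes. The longer proofs are in the Appendix.

## 2 Related Work

### 2.1 Singular Values of Convolutional Layers

The Fourier description of periodic layers is due to Sedghi et al. (2019), and Senderovich et al. (2022) extended it to strides. Van Betteray et al. (2025) removed a logarithmic term from its cost. Yi (2020) studied zero padding, and Grishina et al. (2024) bounded the largest singular value independently of the image size.

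Orthogonal convolutions have several parametrizations (Li et al., 2019; Singla and Feizi, 2021); see Boissin et al. (2026) for a recent library. Our frames are polar factors of finite filters, as in Xu et al. (2022).

### 2.2 Polynomial Matrix Decompositions

For $d=1$, approximate diagonalization by orthogonal convolutions is known in signal processing as the polynomial eigenvalue or singular value decomposition (McWhirter et al., 2007; Foster et al., 2010). Barbarino and Noferini (2023) treat its analytic version. The form of our decomposition comes from this literature.

### 2.3 Diagonalization of Matrix Functions

Continuous Hermitian matrix functions on a compact space can always be approximately diagonalized precisely when the space has dimension at most two and vanishing second integral cohomology (Xue, 2010; see also Choi and Elliott, 1990). The two-dimensional torus fails the second condition. Real kernels, however, have time-reversal symmetry, which is known to remove this obstruction for isolated spectral bands (Panati, 2007; De Nittis and Gomi, 2014; Fiorenza et al., 2016). The obstruction in three dimensions is the classical one at an eigenvalue crossing (Simon, 1983).

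These works suggest the qualitative picture. The new content, to our knowledge, is quantitative: the filter size is independent of the number of channels, needs no spectral gap, and has the optimal order. Other borrowed ideas are credited where they are used.

## 3 Rank-independent Reduction to a Depthwise Core

### 3.1 Layers, Symbols and Frames

A kernel of filter size $k$ is a family of matrices $K_p\in\mathbb R^{c_{\rm out}\times c_{\rm in}}$, indexed by a cube of $k^d$ points of $\mathbb Z^d$ that contains the origin. Its *symbol* is
$$F(\theta)=\sum_pK_pe^{ip\cdot\theta},\qquad\theta\in\mathbb T^d=(\mathbb R/2\pi\mathbb Z)^d .$$
It is *conjugate-symmetric*: $F(-\theta)=\overline{F(\theta)}$.

Any continuous conjugate-symmetric matrix function $F$ defines a real periodic convolution for each image size $n$. The discrete Fourier transform turns this convolution into the direct sum of the matrices $F(\theta)$ over the grid $\theta\in\frac{2\pi}n\{0,\dots,n-1\}^d$. Composition of layers corresponds to multiplication of symbols.

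We write $\|\cdot\|$ for the spectral norm and $\sigma_1\ge\sigma_2\ge\cdots$ for singular values, extended by zeros. The number $\|F\|_\infty=\max_\theta\|F(\theta)\|$ is the supremum over $n$ of the Lipschitz constants of the layer. The letter $C$ denotes absolute constants, which may change from line to line.

For a matrix $x$ with $\|x^*x-I\|\le3/4$, the polar factor
$$\operatorname{pol}(x)=x(x^*x)^{-1/2}=x\sum_{j\ge0}\binom{-1/2}{j}(x^*x-I)^j\tag{1}$$
has orthonormal columns.

A *frame of size $\ell$* is a matrix function formed by some columns of $\operatorname{pol}(W(\theta))$, where $W$ is the symbol of a kernel of filter size at most $\ell$ and $\|W^*W-I\|_\infty\le3/4$. Every orthogonal convolution of filter size $\ell$ is such a frame. The frames of Senderovich et al. are those of size $1$. A kernel is *depthwise* if its symbol is diagonal.

**Lemma 1.** *Let $U,V$ be frames and $D$ a symbol. For every $n$, the layers $UDV^*$ and $D$ have the same multiset of nonzero singular values. If $D$ is depthwise, these are the nonzero values $|D_{jj}(\theta)|$ on the grid.*

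*Proof.* At each frequency, multiplying the factors of a compact SVD of $D(\theta)$ by $U(\theta)$ and $V(\theta)$ gives a compact SVD of the product. ∎

This is the argument of Senderovich et al., applied to larger frames. The substantial question is which layers can be represented in this way.

### 3.2 Depthwise Cores

For $1\le r\le\min(c_{\rm in},c_{\rm out})$, put
$$\tau_r(F)=\max_\theta\sigma_{r+1}(F(\theta)).$$
A composition of convolutions that passes through $r$ channels has rank at most $r$ at every frequency. Its distance from $F$ is therefore at least $\tau_r(F)$. Our main result attains this bound up to $\varepsilon$.

**Theorem 1.** *Let $d\in\{1,2\}$, let $F$ be the symbol of any kernel of filter size $k$, and let $0<\varepsilon<1$. For every $1\le r\le\min(c_{\rm in},c_{\rm out})$ there are frames $U,V$ with $r$ columns and a depthwise core $D$ with $r$ channels, all of size at most $C(k/\varepsilon)^d$, such that*
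$$\|F-UDV^*\|_\infty\le\tau_r(F)+\varepsilon\|F\|_\infty$$
*and*
$$\big|\,|D_{jj}(\theta)|-\sigma_j(F(\theta))\,\big|\le\varepsilon\|F\|_\infty\qquad\text{for all }\theta\text{ and }j\le r.$$

*Proof.* The proof occupies Appendix A.

For $r=\min(c_{\rm in},c_{\rm out})$ we have $\tau_r=0$, so every layer is covered. For a kernel with TT ranks $r_1,r_2$, we have $\tau_r=0$ already at $r=\min(r_1,r_2)$.

The parameter $\varepsilon$ cannot be set to zero. Consider
$$2I+\begin{pmatrix}\cos\theta_2&\cos\theta_1\\ \cos\theta_1&-\cos\theta_2\end{pmatrix}.$$
Its pair of singular directions has different limits along the two coordinate lines through $(\pi/2,\pi/2)$, so no continuous frames diagonalize it.

### 3.3 Optimality

Neither the filter size nor the range of dimensions in Theorem 1 can be improved. In the next statement, the core may have any number of channels and any filter size.

**Theorem 2.**

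*(a) Let $d\in\{1,2\}$, $k\ge3$ and $0<\varepsilon\le10^{-4}$. There is a kernel of filter size $k$ with the following property. If $\|F-UDV^*\|_\infty\le\varepsilon\|F\|_\infty$ for frames $U,V$ of size $\ell$ and a depthwise $D$, then $\ell\ge(k/\varepsilon)^d/C$.*

*(b) Let $d\ge3$. There is a kernel of filter size $3$, with two input and two output channels, such that $\|F-UDV^*\|_\infty\ge\frac14\|F\|_\infty$ for all frames $U,V$ and all depthwise $D$.*

*Proof.* The examples are constructed in Appendix B.

The exponent $2$ has a geometric explanation. The symbol is nearly constant on each of about $(k/\varepsilon)^2$ cells of the torus. Each cell can add one turn to the phase of a singular vector, and these turns can accumulate over half of the torus.

## 4 Using the Decomposition

### 4.1 Control of Singular Values and Strides

By Lemma 1, all nonzero singular values of a layer in the form $UDV^*$ come from $r$ scalar FFTs. They take $O(r(\ell^d+n^d\log n))$ operations, compared with $O(n^dr^3)$ for the SVDs of a dense core.

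The layer is $1$-Lipschitz for all $n$ exactly when each scalar filter satisfies $\|D_{jj}\|_\infty\le1$. For $d\le2$, dividing the core in Theorem 1 by $1+\varepsilon$ shows that these scalar constraints describe all $1$-Lipschitz layers of filter size $k$, up to error $2\varepsilon$.

A periodic layer with stride $s\mid n$ becomes a stride-one layer once blocks of $s^d$ pixels are moved into the channels (Senderovich et al., 2022, proof of Theorem 2). This rearrangement is orthogonal. Theorem 1 therefore applies with $s^dc_{\rm in}$ input channels and filter size at most $\lceil k/s\rceil+1$.

### 4.2 Finitely Supported Frames and Volumetric Data

The frames of Theorem 1 are exactly orthogonal and have exponentially decaying filters. Indeed, cutting (1) after $J$ terms gives a filter of size $O(J\ell)$ within $C(3/4)^J$ of the frame. If no bound on the size is required, finite support and exact orthogonality can be had together.

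**Theorem 3.** *Let $d\ge1$, let $F$ be the symbol of any kernel, and let $\varepsilon>0$. There are finitely supported real kernels with symbols $U,D,V$ such that $U,V$ are unitary at every frequency, $\|F-UDV^*\|_\infty\le\varepsilon$, and*

- *$D$ is rectangular diagonal if $d\le2$;*
- *$D_{jl}=0$ whenever $|j-l|>\lceil d/2\rceil$ if $d\ge3$.*

*Proof.* The proof is in Appendix C.

## 5 Conclusion

In one and two dimensions, every real periodic layer reduces, up to error $\varepsilon$, to a depthwise core between orthogonal frames. The worst-case filter size is $\Theta((k/\varepsilon)^d)$. In higher dimensions some coupling between channels is unavoidable, but a narrow band is enough.

These are results on expressivity, and they have limitations. The frames have more parameters than the original kernel, the constants have not been optimized, and we report no experiments. Unlike the reduction with $1\times1$ frames, Lemma 1 relies on periodic boundary conditions. Theorem 3 gives no bound on the filter size.

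## Appendix A: Reduction to a Depthwise Core

We take exact SVDs at the vertices of a grid on the torus, connect them along the edges, and fill in the faces. Secs. A.2 and A.3 provide connections and fillings whose constants do not depend on the matrix sizes. Sec. A.4 assembles them.

### A.1 Preliminaries

On its domain, the series (1) gives
$$\|\operatorname{pol}x-\operatorname{pol}y\|\le C\|x-y\|,\qquad\|H'\operatorname{pol}x-(\operatorname{pol}x)H\|\le C\|H'x-xH\|.\tag{2}$$
In the second bound, $x$ is square and $H,H'$ are Hermitian. It follows term by term, because $[x^*x,H]=e^*x-x^*e$ for $e=H'x-xH$. The map $\operatorname{pol}$ commutes with complex conjugation and preserves every unital $*$-algebra of matrices.

Two unitaries $x,y$ at distance at most $1/4$ are joined by the *polar segment* $\operatorname{pol}((1-s)x+sy)$, $0\le s\le1$.

For $d\le2$, Bernstein's inequality shows that a symbol $F$ of filter size $k$ is $Ck\|F\|_\infty$-Lipschitz. By (2), a frame of size $\ell$ is $C\ell$-Lipschitz.

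For a $c_{\rm out}\times c_{\rm in}$ matrix $X$, put
$$\mathcal H(X)=\begin{pmatrix}0&X\\X^*&0\end{pmatrix},\qquad\Gamma=\begin{pmatrix}I&0\\0&-I\end{pmatrix}.$$
A matrix is *even* if it commutes with $\Gamma$, and *odd* if it anticommutes with $\Gamma$. The even unitaries are the matrices $g=U\oplus V$.

For a nonnegative rectangular diagonal $\Sigma$, let $G_\Sigma(\Delta)$ be the set of even unitaries with
$$\|[g,\mathcal H(\Sigma)]\|=\|U\Sigma V^*-\Sigma\|\le\Delta .$$
Note that $G_\Sigma(\Delta)G_\Sigma(\Delta')\subset G_\Sigma(\Delta+\Delta')$.

### A.2 Approximate Symmetries of a Diagonal Matrix

The following lemma is an approximate version, adapted to singular values, of the factorization of a banded unitary into two block-diagonal ones (Gross et al., 2012).

**Lemma 2.** *For every $\eta>0$ there is a constant $C_\eta$ with the following property. For all $\Sigma$ and $\Delta>0$ there are nonnegative integer diagonal matrices $\Sigma_a,\Sigma_b$ such that the groups $G_a=G_{\Sigma_a}(0)$ and $G_b=G_{\Sigma_b}(0)$ lie in $G_\Sigma(C_\eta\Delta)$, and every $g\in G_\Sigma(\Delta)$ is within $\eta$ of a product $ab$ with $a\in G_a$, $b\in G_b$.*

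*Proof.* Rescale $\Sigma$ so that $\Delta$ becomes a small number $\delta$, to be chosen in terms of $\eta$ alone. Put $H=\mathcal H(\Sigma)$. Define odd step functions by the following values for $x\ge0$, where $j\ge1$:
$$q_a(x)=\begin{cases}0,&x<1,\\2j,&2j-1\le x<2j+1,\end{cases}\qquad q_b(x)=\begin{cases}0,&x<2,\\2j+1,&2j\le x<2j+2.\end{cases}$$
Call their level sets $a$-windows and $b$-windows. Let $\Sigma_a=q_a(\Sigma)$ and $H_a=\mathcal H(\Sigma_a)=q_a(H)$, and likewise for $b$. Both functions are within $2$ of $x$. Hence $G_a,G_b\subset G_\Sigma(4)$, and we may take $C_\eta=4/\delta$. Now fix $g\in G_\Sigma(\delta)$.

*Step 1: a banded approximation.* Choose a real even Schwartz function $\phi$ with integral $1$ and Fourier transform supported in $[-\frac12,\frac12]$. Set
$$\tilde g=\int e^{itH}ge^{-itH}\phi(t)\,dt .$$
This matrix is even. Its blocks between eigenspaces of $H$ vanish when the eigenvalues differ by more than $\frac12$. Since $\|[g,e^{itH}]\|\le|t|\delta$, we have $\|g-\tilde g\|\le C\delta$.

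*Step 2: $gH_bg^*$ is close to a matrix commuting with $H_a$.* Let $q_0$ be the convolution of $q_b$ with a smooth even mollifier supported in $[-\frac14,\frac14]$, and let $q_1=q_b-q_0$.

The function $q_0$ is the sum of $x$, a smooth periodic function and a smooth compactly supported function. Fourier expansion therefore gives $\|[g,q_0(H)]\|\le C\delta$.

The function $q_1$ is bounded and is supported within $\frac14$ of the nonzero even integers. By Step 1, $\tilde gq_1(H)\tilde g^*$ is block diagonal with respect to the $a$-windows. Thus
$$Y=q_0(H)+\tilde gq_1(H)\tilde g^*$$
is Hermitian and odd, commutes with $H_a$, and is within $C\delta$ of $gH_bg^*$.

Round the eigenvalues of $Y$ to the nearest integers. For small $\delta$, the resulting matrix $Y'$ retains all these properties. By Weyl's inequality, it has the same eigenvalues as $H_b$, with the same multiplicities.

*Step 3: the joint multiplicities agree.* Let $x$ be a unit vector with $H_ax=\alpha x$ and $Y'x=\beta x$. Then $\|(H_b-\beta)g^*x\|\le C\delta$. So $g^*x$ is within $C\delta$ of the spectral subspace of $H$ for the $b$-window $\beta$.

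It is also within $C\delta$ of $\tilde g^*x$, which lies in the spectral subspace for the $\frac12$-neighborhood of the $a$-window $\alpha$. Disjoint windows of different types are at distance at least $1$. For small $\delta$, the two windows must therefore intersect.

The intersection graph of the windows is a tree. The dimensions of the joint eigenspaces of $(H_a,Y')$ are finitely supported weights on its edges. Their sums at the vertices are the multiplicities of $H_a$ and $H_b$. These sums determine the weights, as one sees by removing leaves. Hence the joint eigenspaces of $(H_a,Y')$ and $(H_a,H_b)$ have equal dimensions.

*Step 4: the factors.* We choose an even unitary $a$ that maps each joint eigenspace of $(H_a,H_b)$ to the corresponding one of $(H_a,Y')$. The matrix $\Gamma$ exchanges the labels $(\alpha,\beta)$ and $(-\alpha,-\beta)$. So we choose $a$ freely for $\alpha>0$ and extend it to $\alpha<0$ by $a\Gamma=\Gamma a$.

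If $\alpha=0$, then $\beta=0$, and both joint eigenspaces equal $\ker H_a$. There we take the identity. This gives $a\in G_a$ with $aH_ba^*=Y'$, and so $\|[a^*g,H_b]\|\le C\delta$.

Since $H_b$ has integer spectrum,
$$E_b(x)=\frac1{2\pi}\int_{-\pi}^{\pi}e^{itH_b}xe^{-itH_b}\,dt$$
is a contractive projection onto the matrices commuting with $H_b$. It preserves evenness and satisfies $\|E_b(x)-x\|\le\pi\|[x,H_b]\|$. Therefore $b=\operatorname{pol}(E_b(a^*g))$ belongs to $G_b$, and $\|g-ab\|\le C\delta\le\eta$. ∎

Each of $G_a,G_b$ is a product of full unitary groups acting on blocks of coordinates. For each nonzero diagonal value there is one factor, which acts identically in $U$ and $V$. The zero rows and the zero columns contribute one factor each.

### A.3 Paths and Loops

Loops are parametrized by $[0,1]$, and homotopies of loops need not fix a base point. Fix $\Lambda\ge1$. We call a map *controlled* if its Lipschitz constant is bounded in terms of $\Lambda$ alone.

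A loop is *reducible* in a set if a controlled homotopy within that set joins it to a loop $t\mapsto e^{2\pi itw}$. Here $w$ must be an integer diagonal matrix whose norm is bounded in terms of $\Lambda$ alone.

The next lemma is a dimension-free form of the fact that loops of unitaries are generated by loops of projections (Araki et al., 1971).

**Lemma 3.** *Every $\Lambda$-Lipschitz loop $\gamma$ in $\mathrm U(m)$ is reducible in $\mathrm U(m)$, with bounds independent of $m$.*

*Proof.* We use three observations.

- A pointwise product of boundedly many reducible loops is reducible: multiply the homotopies.
- A controlled loop within $1/4$ of a reducible loop is reducible: use polar segments.
- Constant loops are reducible, and so are the loops $e^{\pm2\pi itP}$ for an orthogonal projection $P$. Indeed, every unitary, including one that diagonalizes $P$, has the form $e^{iA}$ with $A$ Hermitian and $\|A\|\le\pi$.

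*Claim.* There is an absolute $\eta\in(0,\frac18)$ with the following property. If $A,B$ are Hermitian with spectra in $(-\pi,\pi]$ and $\|e^{iA}-e^{iB}\|\le\eta$, then there are orthogonal projections $P,Q$ with
$$\|e^{itA}e^{-itB}-e^{2\pi itP}e^{-2\pi itQ}\|\le\tfrac18\qquad(0\le t\le1).$$

To prove it, fix a small $\kappa>0$. Let $E$ be the spectral projection of $B$ for $|x|>\pi-\kappa$, and let $E^\perp=I-E$. Let $\chi$ be continuous, equal to $1$ for $|x|\le\pi-\kappa$ and to $0$ near $\pm\pi$.

Both $\chi(x)$ and $x\chi(x)$ are uniform limits of polynomials in $e^{\pm ix}$. So for some $\eta\le\kappa$ depending only on $\kappa$,
$$\|\chi(A)-\chi(B)\|\le\kappa,\qquad\|\chi(A)A-\chi(B)B\|\le\kappa .$$
Since $E^\perp\chi(B)=E^\perp$, this gives $\|E^\perp A-E^\perp B\|\le C\kappa$. Hence $A$ is within $C\kappa$ of $EAE+E^\perp B$.

On the range of $E$, the exponential $e^{iEAE}$ is then within $C\kappa$ of $e^{iB}$, and hence of $-I$. So the eigenvalues of $EAE$ on this range are within $C\kappa$ of $\pm\pi$. The same is true for $B$. Rounding these eigenvalues, we find projections $P,Q\le E$ such that $A$ and $B$ are within $C\kappa$ of
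$$2\pi P+Z\quad\text{and}\quad2\pi Q+Z,\qquad Z=-\pi E+E^\perp B,$$
respectively. As $Z$ commutes with $P$ and $Q$, the claim follows for small $\kappa$.

After multiplying by a constant loop, assume $\gamma(0)=I$. Let $J=\lceil\Lambda/\eta\rceil$, and write $\gamma(j/J)=e^{iA_j}$ with the spectrum of $A_j$ in $(-\pi,\pi]$. The controlled loops $\lambda_j(t)=\gamma(tj/J)e^{-itA_j}$ satisfy $\lambda_0=I$ and $\lambda_J=\gamma$. Thus
$$\gamma=(\lambda_0^*\lambda_1)(\lambda_1^*\lambda_2)\cdots(\lambda_{J-1}^*\lambda_J).$$
The factor $\lambda_j^*\lambda_{j+1}$ is within $\eta$ of $e^{itA_j}e^{-itA_{j+1}}$. By the claim and the observations, each factor is reducible, and so is $\gamma$. ∎

Part (i) of the next lemma is in the spirit of the homotopy lemma of Bratteli et al. (1998).

**Lemma 4.**

*(i) Every $g\in G_\Sigma(\Delta)$ is joined to $I$ by a $C$-Lipschitz path in $G_\Sigma(C\Delta)$.*

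*(ii) Every $\Lambda$-Lipschitz loop $\gamma$ in $G_\Sigma(\Delta)$ is reducible in $G_\Sigma(C\Delta)$.*

*Proof.* Apply Lemma 2 with a small absolute $\eta$. The groups $G_a$, $G_b$ and $G_a\cap G_b$ are unitary groups of $*$-algebras. Together with an element $u$, each therefore contains the powers $u^t$ defined by the principal logarithm.

(i) Follow $a^tb^t$ from $I$ to $ab$, and then the polar segment from $ab$ to $g$. By (2), this path stays in $G_\Sigma(C\Delta)$.

(ii) Let $J=\lceil\Lambda/\eta\rceil$. For $0\le j\le J$, choose $a_jb_j$ within $\eta$ of $\gamma(j/J)$, with $(a_J,b_J)=(a_0,b_0)$. We adjust these factors successively, without changing their products.

The matrices $a_j^*a_{j+1}\in G_a$ and $b_jb_{j+1}^*\in G_b$ are within $3\eta$ of each other. Since $H_a$ and $H_b$ commute, the matrix
$$u=\operatorname{pol}\big(E_b(a_j^*a_{j+1})\big)$$
lies in $G_a\cap G_b$, and it is within $C\eta$ of both. Replace $(a_{j+1},b_{j+1})$ by $(a_{j+1}u^*,ub_{j+1})$. This pair is within $C\eta$ of $(a_j,b_j)$.

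At the end, $(a_J,b_J)=(a_0u^*,ub_0)$ for some $u\in G_a\cap G_b$. Replace every pair by $(a_ju^{j/J},u^{-j/J}b_j)$. Both sequences now close up, and their steps are still at most $C\eta$.

Polar segments turn the sequences into controlled loops $a(t)$ in $G_a$ and $b(t)$ in $G_b$, with $\|\gamma(t)-a(t)b(t)\|\le C\eta\le\frac14$. By (2), polar segments join $\gamma$ to $ab$ within $G_\Sigma(C\Delta)$. Lemma 3, applied to each block, shows that $a$ and $b$ are reducible in $G_a$ and $G_b$. Multiplying the two homotopies finishes the proof. ∎

### A.4 Proof of Theorem 1

We may assume $\|F\|_\infty=1$. Let $N=\lceil C_0k/\varepsilon\rceil$, with a large absolute constant $C_0$, and let $\Delta=k/N$. Let $\Sigma(\theta)$ be the rectangular diagonal matrix of ordered singular values of $F(\theta)$. It satisfies $\Sigma(-\theta)=\Sigma(\theta)$, and both $F$ and $\Sigma$ are $Ck$-Lipschitz.

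It suffices to find square frames $U,V$ and a rectangular diagonal symbol $D$, all of size $CN^d$, such that
$$\|F-UDV^*\|_\infty\le C\Delta,\qquad\big|\,|D_{jj}|-\Sigma_{jj}\big|\le C\Delta.\tag{3}$$
Indeed, discarding the channels after the $r$-th adds an error of at most $\tau_r(F)+C\Delta$.

Fix a real even Schwartz function $\psi$ on $\mathbb R^d$ whose Fourier transform equals $1$ on $[-\frac12,\frac12]^d$ and vanishes outside $[-1,1]^d$. Put
$$\mathcal S_Rf(\theta)=\int f(\theta+u/R)\psi(u)\,du .$$
If $f$ is continuous, periodic and conjugate-symmetric, then $\mathcal S_Rf$ is the symbol of a real kernel of filter size at most $2R+1$.

**Step 1: vertices and edges.** Divide $\mathbb T^d$ by the grid of spacing $\pi/N$. The fixed points of $\theta\mapsto-\theta$ are vertices. At these points $F$ is real, and we choose a real SVD. The other vertices come in pairs $\pm v$, where we choose conjugate SVDs. Let $g(v)=U_v\oplus V_v$ collect the unitary factors.

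For adjacent vertices, $g(v)^*g(v')\in G_{\Sigma(v)}(C\Delta)$. We extend $g$ over the edge by multiplying the path from Lemma 4(i) on the left by $g(v)$. No edge is its own mirror image. So we can do this on one edge of each mirror pair and use conjugation on the other.

The resulting map $g$ is conjugate-symmetric and $CN$-Lipschitz on each edge. It satisfies
$$\|\mathcal H(F(\theta))g(\theta)-g(\theta)\mathcal H(\Sigma(\theta))\|\le C\Delta.\tag{4}$$

**Step 2: the case $d=1$.** Here $g$ is defined everywhere. Let $R$ be a large constant multiple of $N$, and let $x=\mathcal S_Rg$. Then $\|x-g\|_\infty\le\frac14$.

Since $F$ and $\Sigma$ are $Ck$-Lipschitz, integrating (4) shows that $x$ satisfies (4) too. By (2), so does $\operatorname{pol}x=U\oplus V$. The core $D=\mathcal S_R\Sigma$ is within $Ck/R$ of $\Sigma$. This proves (3). From now on $d=2$.

**Step 3: faces.** We work on the cylinder $[0,\pi]\times\mathbb T$. Index its faces by $0\le j<N$ and $0\le l<2N$. On the face $(j,l)$ we have $\pi j/N\le\theta_1\le\pi(j+1)/N$ and $\theta_2=\pi(l+y)/N$, with $0\le y\le1$. Let $\rho(y)=3y^2-2y^3$, so that
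$$\rho(0)=0,\qquad\rho(1-y)=1-\rho(y),\qquad\rho'(0)=\rho'(1)=0.$$

Let $v$ be the lower left vertex of the face. Traversing the boundary counterclockwise from $v$ makes $g(v)^*g$ a $C$-Lipschitz loop $\gamma$ in $G_{\Sigma(v)}(C\Delta)$. Lemma 4(ii) joins it to a loop $e^{2\pi itw_{jl}}$ with $\|w_{jl}\|\le C$. In particular, all values of this diagonal loop lie in $G_{\Sigma(v)}(C\Delta)$.

Let $\varphi(t)$ equal $0$ on the bottom edge, $\rho(y)$ on the right edge, and $1$ on the other two edges. Multiply the homotopy on the right by $e^{-2\pi i\varphi(t)w_{jl}}$. It now ends at $e^{2\pi i(t-\varphi(t))w_{jl}}$, which we contract to $I$ by scaling the exponent.

Place this contraction between the boundary of the face and the concentric square of half its size. Extend it by $I$ inside, and multiply on the left by $g(v)$. We obtain a $CN$-Lipschitz even unitary map $g_{jl}$ on the face that satisfies (4). Its boundary values are
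$$g_{jl}=g\,e^{-2\pi i\rho(y)w_{jl}}\ \text{ on the right edge},\qquad g_{jl}=g\ \text{ on the other edges}.\tag{5}$$

**Step 4: gluing the faces.** Define the diagonal matrices
$$m_{jl}=\sum_{j'<j}w_{j'l},\qquad\bar m=\frac1{2N}\sum_{l=0}^{2N-1}m_{Nl},\qquad\xi_l=\sum_{l'<l}(m_{Nl'}-\bar m).$$
Then $\|m_{jl}\|,\|\bar m\|\le CN$, $\|\xi_l\|\le CN^2$, and $\xi_0=\xi_{2N}=0$. On the face $(j,l)$, put $\hat g=g_{jl}e^{i\Phi}$, where
$$\frac{\Phi}{2\pi}=-m_{jl}\,\rho(y)+\rho(\theta_1/\pi)\big(\xi_l+(m_{Nl}-\bar m)\rho(y)\big).$$

Across a horizontal edge, $\Phi$ jumps by $2\pi$ times an integer matrix. Across a vertical edge it jumps by $-2\pi\rho(y)w_{jl}$, which matches (5). Thus $\hat g$ is continuous on the cylinder.

On the circle $\theta_1=0$ we have $\hat g=g$. Since $\xi_l+l\bar m$ is an integer matrix, on the circle $\theta_1=\pi$ we have
$$\hat g=g\,e^{-2\pi i(l+\rho(y))\bar m}.$$
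The reflection $\theta_2\mapsto2\pi-\theta_2$ sends $l+\rho(y)$ to $2N-l-\rho(y)$, and $2N\bar m$ is an integer matrix. So $\hat g$ is conjugate-symmetric on both circles. The rule $\hat g(-\theta)=\overline{\hat g(\theta)}$ therefore extends it continuously to $\mathbb T^2$.

Write $\hat g=\hat U\oplus\hat V$, and let $\hat D$ be the diagonal part of $\hat U^*F\hat V$. By (4), the matrix $\hat U^*F\hat V$ is within $C\Delta$ of $\Sigma$ multiplied on both sides by diagonal unitaries. Hence the continuous conjugate-symmetric maps $\hat U,\hat D,\hat V$ satisfy (3).

**Step 5: passing to finite filters.** Inside the faces of the cylinder, let $A=(A_1,A_2)=\nabla\Phi$, that is,
$$A_1=2\rho'(\theta_1/\pi)\big(\xi_l+(m_{Nl}-\bar m)\rho(y)\big),\qquad A_2=2N\rho'(y)\big(-m_{jl}+\rho(\theta_1/\pi)(m_{Nl}-\bar m)\big).$$
Extend $A$ by $A(-\theta)=A(\theta)$. Its components have norm at most $CN^2$, and they are $CN^3$-Lipschitz within each face.

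The jumps of $A$ across grid lines are at most $CN$:

- Across horizontal edges, $A$ is continuous.
- Across interior vertical edges, only $A_2$ jumps, by $-2N\rho'(y)w_{jl}$.
- At $\theta_1=0$, both components vanish.
- At $\theta_1=\pi$, we have $A_1=0$, and $A_2$ is within $CN$ of $-2N\rho'(y)\bar m$, which is even in $\theta_2$.

A segment of length $|h|$ that starts inside a face crosses at most $C(1+N|h|)$ grid lines. Along it, $A$ therefore varies by at most $C(N+N^3|h|)$. For almost every $t\in[0,1]$,
$$\frac d{dt}\hat g(\theta+th)=i\,\hat g(\theta+th)\,\big(A(\theta+th)\cdot h\big)+O(N|h|).$$
Integrating the derivative of $\hat g(\theta+th)e^{-itA(\theta)\cdot h}$ gives, for $\theta$ inside a face and every $h\in\mathbb R^2$,
$$\|\hat g(\theta+h)-\hat g(\theta)e^{iA(\theta)\cdot h}\|\le C\big(N|h|+N^3|h|^2\big).\tag{6}$$
Since $F$ is $CN$-Lipschitz, each entry $\hat D_{jj}$ satisfies the same estimate, with $A$ replaced by the difference of two of its diagonal entries.

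Let $R$ be a large constant multiple of $N^2$. Integration against $\psi$ then reproduces the plane waves in (6) exactly. Therefore
$$\|\mathcal S_R\hat g-\hat g\|+\|\mathcal S_R\hat D-\hat D\|\le C\Big(\frac NR+\frac{N^3}{R^2}\Big)\le\frac CN\le C\Delta .$$
This holds inside the faces, and hence everywhere by continuity. Put $U\oplus V=\operatorname{pol}(\mathcal S_R\hat g)$ and $D=\mathcal S_R\hat D$. These have size $CN^2$, and by (2) they satisfy (3). ∎

## Appendix B: Lower Bounds

### B.1 Frames Follow an Isolated Singular Vector

**Lemma 5.** *Let $c_{\rm out}\ge c_{\rm in}$ and $\|F\|_\infty\le5$. Suppose that on a connected set $X$ the smallest singular value of $F$ lies in $[10\varepsilon,11\varepsilon]$, and all others are at least $300\varepsilon$. Let $\mathcal L(\theta)$ be the right singular line of the smallest one. If $\|F-UDV^*\|_\infty\le\varepsilon\|F\|_\infty$ for frames $U,V$ and a depthwise $D$, then one fixed column $v$ of $V$ is within $0.1$ of $\mathcal L$ throughout $X$.*

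*Proof.* The error is at most $5\varepsilon$. So $UDV^*$ is injective on $X$, and $D$ has $c_{\rm in}$ channels. By Weyl's inequality, one of the values $|D_{jj}|$ is at most $16\varepsilon$ and the others are at least $295\varepsilon$. The exceptional index is constant on $X$, by connectedness. The corresponding column satisfies $\|Fv\|\le21\varepsilon$. Its component orthogonal to $\mathcal L$ therefore has norm at most $21/300$. ∎

### B.2 Proof of Theorem 2(a)

Let $j=\lfloor(k-1)/2\rfloor$. Recall that the columns of $V$ are $C\ell$-Lipschitz.

**One dimension.** Take
$$F(\theta)=\begin{pmatrix}\cos j\theta&300\varepsilon\\10\varepsilon&0\\0&10\varepsilon\end{pmatrix}.$$
Lemma 5 applies on the whole circle, and $\mathcal L$ is the kernel of the first row. This line turns by $\pi/4$ between a point where $\cos j\theta=0$ and a nearest point where $\cos j\theta=300\varepsilon$. These points are at distance at most $C\varepsilon/j$, and $v$ changes by at least $0.4$ between them. Hence $\ell\ge k/(C\varepsilon)$.

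**Two dimensions.** Consider a continuous family of complex lines on a cylinder $X=[\alpha,\beta]\times\mathbb T$ that coincides on the two boundary circles. Every complex line bundle on $X$ has a nowhere vanishing section $s$. Define the *twist* of the family as the winding number of
$$\theta_2\mapsto s(\alpha,\theta_2)^*s(\beta,\theta_2).$$
It does not depend on $s$, since a nowhere vanishing scalar function has the same winding number on both circles. Up to sign, it is the Chern number of the bundle on the torus obtained by gluing the circles.

*Step 1: a symbol with twist of order $k^2$.* We construct a real kernel of filter size $k$, with symbol $B$ satisfying $\|B\|_\infty\le4$, and a cylinder $X$ on which

- $B^*B$ has one eigenvalue at most $\varepsilon^2$, and all its other eigenvalues are at least $32^{-2}$;
- the lowest eigenline coincides on the boundary circles and has twist $\nu$, with $|\nu|\ge k^2/C$.

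For $3\le k\le6$, take $X=[0,\pi]\times\mathbb T$ and the row $B=(s_2,-s_1)$, where
$$s_1=\cos^2(\theta_1/2)+e^{i\theta_2}\sin^2(\theta_1/2),\qquad s_2=i\sin\theta_1 .$$
Here $1\le|s_1|^2+|s_2|^2\le2$, and $(s_1,s_2)$ spans $\ker B$. This section equals $(1,0)$ at $\theta_1=0$ and $(e^{i\theta_2},0)$ at $\theta_1=\pi$. So $\nu=1$.

For $k\ge7$, we combine the two-band model of Qi et al. (2006) with the domain-wall construction of Kaplan (1992). For $f\in\mathbb R^3$, put
$$h(f)=\begin{pmatrix}f_3&f_1-if_2\\f_1+if_2&-f_3\end{pmatrix}.$$
Its eigenvalues are $\pm|f|$. Over the unit sphere, each of its two eigenlines forms a Hopf bundle, with Chern number $\pm1$.

Let $f(x,y)=(\sin x,\sin y,1-\cos x-\cos y)$. Then
$$|f|^2=1+2(1-\cos x)(1-\cos y)\in[1,9].$$
The map $f/|f|$ has degree $\pm1$, because the south pole has a single preimage, which is regular. Define
$$\mu(\theta)=3\big(\tfrac34-\sin\theta_1\big),\qquad Z(\theta)=I+\tfrac18\big(\mu(\theta)I+h(f(j\theta))\big),\qquad B_0(\theta)=S\otimes I_2-I_T\otimes Z(\theta).$$
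Here $S$ is the $T\times T$ upper shift matrix, and $T$ is chosen so that $(31/32)^T\le\varepsilon$. In an eigenbasis of $Z$, the matrix $B_0$ splits into $S-z_+I$ and $S-z_-I$, where $z_\pm=1+(\mu\pm|f|)/8$.

If $z>1$, all singular values of $S-zI$ are at least $z-1$. If $0<z<1$, the vector $(1,z,\dots,z^{T-1})$ shows that one singular value is at most $z^T$. The others are at least $1-z$, by Weyl's inequality.

Put $q=\lfloor j/3\rfloor\ge1$ and $X=\{|\theta_1-\pi/2|\le\pi q/j\}$. On $X$ we have $\sin\theta_1\ge\frac12$, so $|\mu|\le\frac34$. This gives $z_+\ge\frac{33}{32}$ and $0<z_-\le\frac{31}{32}$. On $-X$ we have $\mu\ge\frac{15}4$, so both $z_\pm$ are at least $\frac{33}{32}$.

The symbol $B_0$ agrees on the two boundary circles of $X$. Its lowest right singular line is the lower eigenline of $h(f(j\theta))$, tensored with a unit vector that depends continuously on the scalar $z_-$. The map $\theta\mapsto j\theta$ from the glued cylinder to $\mathbb T^2$ has degree $qj$. So the twist is $\pm qj$.

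The coefficients of $B_0$ are complex. Replace each coefficient $P+iQ$ by the real matrix $\left(\begin{smallmatrix}P&-Q\\Q&P\end{smallmatrix}\right)$. After a constant unitary change of basis, the resulting symbol $B$ equals $B_0(\theta)\oplus\overline{B_0(-\theta)}$. On $X$, all singular values of the second summand are at least $1/32$. Thus $B$ has the required properties.

*Step 2: amplification.* Let $M=\lfloor(10^4\varepsilon)^{-2}\rfloor$. On the $M$-th tensor power of the input channel space, let $B^{(t)}$ act as $B$ on the $t$-th factor and as the identity on the others. Form $F$ by stacking the blocks
$$M^{-1/2}B^{(1)},\ \dots,\ M^{-1/2}B^{(M)},\ 10\varepsilon I.$$
This is the symbol of a real kernel of filter size $k$, and $\|F\|_\infty\le5$.

The eigenvalues of $F^*F$ are $100\varepsilon^2$ plus averages of $M$ eigenvalues of $B^*B$. On $X$, the smallest singular value of $F$ therefore lies in $[10\varepsilon,11\varepsilon]$. The others are at least $1/(32\sqrt M)\ge300\varepsilon$. The line $\mathcal L$ is the $M$-th tensor power of the line from Step 1, so its twist is $M\nu$.

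Let $v$ be the column from Lemma 5. Its projection $s$ onto $\mathcal L$ is a section with $\|s\|^2\ge0.99$. The function
$$\zeta(\theta_2)=v(\alpha,\theta_2)^*v(\beta,\theta_2)$$
is within $0.01$ of $s(\alpha,\theta_2)^*s(\beta,\theta_2)$. Hence $|\zeta|\ge0.98$, and $\zeta$ has winding number $M\nu$. Since $\zeta$ is $C\ell$-Lipschitz, we obtain $M|\nu|\le C\ell$. This gives $\ell\ge(k/\varepsilon)^2/C$. ∎

### B.3 Proof of Theorem 2(b)

Take $F=2I+h(f)$ with $f=(\cos\theta_1,\sin\theta_2,\cos\theta_3)$. Its coefficients are real, its singular values are $2\pm|f|$, and $\|F\|_\infty=2+\sqrt3<4$.

Fix any further coordinates of $\theta$. The map $f$ sends the box $[0,\pi]\times[-\frac\pi2,\frac\pi2]\times[0,\pi]$ homeomorphically onto $[-1,1]^3$. On the boundary $X$ of the box, the two singular values differ by at least $2$. The top right singular line forms a Hopf bundle over $X$, so it has no nowhere vanishing section.

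Suppose that $\|F-UDV^*\|_\infty<1$. Along the straight segment from $F$ to $UDV^*$, the top singular value stays simple on $X$. The two top line bundles are therefore isomorphic. But since $X$ is connected, the top line of $UDV^*$ is spanned by one fixed column of $V$. This column is a nowhere vanishing section, a contradiction. Thus the error is at least $1>\frac14\|F\|_\infty$. ∎

## Appendix C: Finitely Supported Frames

In this appendix, all maps and homotopies are continuous and conjugate-symmetric.

### C.1 Approximation by Shifted Rotations

The next lemma adapts the classical proof that polynomial loops are dense (Pressley and Segal, 1986). Its elementary factors are shifted rotations of the kind used by McWhirter et al. (2007).

**Lemma 6.** *A map $Q:\mathbb T^d\to\mathrm{SU}(m)$ homotopic to $I$ is a uniform limit of unitary symbols of finitely supported real kernels.*

*Proof.* Subdividing the homotopy writes $Q$ as a finite product of maps $e^{X}$, with $X$ traceless and skew-Hermitian. By Fejér's theorem, we may take each $X$ to be a trigonometric polynomial. Its coefficients are real and traceless, and they satisfy $X_{-p}=-X_p^\top$.

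Real traceless matrices are spanned by the matrices $uv^\top$ with $u,v$ real and orthonormal. Hence $X$ is a real linear combination of maps
$$Z=uv^\top e^{ip\cdot\theta}-vu^\top e^{-ip\cdot\theta}.$$
Each exponential
$$e^{tZ}=I+Z\sin t+(\cos t-1)(uu^\top+vv^\top)$$
is the unitary symbol of a finite real kernel. The Lie product formula converges uniformly in $\theta$, so $e^X$ is a uniform limit of products of these exponentials. ∎

### C.2 Proof of Theorem 3

It suffices to find special unitary maps $U,V$, homotopic to $I$, such that $U^*FV$ is arbitrarily close to a map with the required zero pattern. Lemma 6 then replaces the frames by finite filters, and Fejér's theorem does the same for the core.

**The case $d\le2$.** Start from the square frames in (3). Divide the first column of each frame by the determinant of that frame, and absorb these phases into $D_{11}$. The frames are now special unitary.

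We build homotopies to $I$ cell by cell on the grid of Sec. A.4. At fixed vertices we use that $\mathrm{SO}(m)$ is connected. On one cell of each remaining mirror pair we use that $\pi_0$, $\pi_1$ and $\pi_2$ of $\mathrm{SU}(m)$ are trivial. On the other cell we use conjugation.

**The case $d\ge3$.** Put $b=\lceil d/2\rceil$. We first show that for $m\ge b+1$, any map $x:\mathbb T^d\to\mathbb C^m$ can be rotated into $\mathbb Ce_1$ after an arbitrarily small perturbation.

Make $x$ smooth, and add $a_0+i\sum_ja_j\sin\theta_j$ with small $a_0,\dots,a_d\in\mathbb R^m$. Away from the fixed points of $\theta\mapsto-\theta$, these parameters move $x(\theta)$ in all $2m>d+1$ real directions. By Sard's theorem, for almost all parameters $x$ avoids the ray $(-\infty,0]e_1$ there. The same holds at the finitely many fixed points, since $m\ge2$.

With $y=x/\|x\|$, the matrix
$$Q=I-\frac{(y+e_1)(y+e_1)^*}{1+\overline{y_1}}$$
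is unitary and maps $e_1$ to $-y$. Divide its last column by its determinant. Then $Q$ is special unitary and $Q^*x\in\mathbb Ce_1$. Moving $x$ linearly to $e_1$ avoids the ray. This deforms $Q$ to a constant in $\mathrm{SO}(m)$, and hence to $I$.

Now run the bidiagonalization of Golub and Kahan (1965) with these rotations. For $j=1,\dots,\min(c_{\rm in},c_{\rm out})$:

1. If $c_{\rm out}-j+1\ge b+1$, rotate rows $j,\dots,c_{\rm out}$ to clear column $j$ below the diagonal.
2. If $c_{\rm in}-j\ge b+1$, rotate columns $j+1,\dots,c_{\rm in}$ to clear row $j$ beyond the superdiagonal.

Each rotation preserves the zeros created before it. A column that is skipped has at most $b-1$ entries below the diagonal. A row that is skipped has at most $b$ entries to the right of the diagonal. So the final map vanishes at all positions with $|j-l|>b$. There are finitely many perturbations, each arbitrarily small, and the accumulated rotations are homotopic to $I$. ∎
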